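# The rate of convergence of the feasible direction method for multicriteria optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate of convergence of the feasible direction method of Fliege and Svaiter, run with Armijo steps obtained by halving. On convex problems with Lipschitz gradients, a Slater point and a bounded level set, the optimality gap after $k$ iterations is $O(1/k)$. Suppose in addition that the objectives are $\mu$-strongly convex, and denote by $L$ the Lipschitz constant of the constraint gradients and by $\beta$ the Armijo constant. If $(1-\beta)L\le\mu$, the iterates converge linearly whenever their limit has a unique multiplier. This threshold is sharp. If $(1-\beta)L>\mu$, there is a nondegenerate quadratic problem, with any prescribed number of objectives, on which the error has exact order $1/k$ for almost every starting point in an open set. A small change in the step length test removes the condition on $\beta$, $L$ and $\mu$. For one objective, the results apply to Zoutendijk's P1-method with Armijo steps.

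**Key words:** Multicriteria optimization, feasible directions, Armijo rule, rate of convergence

## 1 Introduction

Descent methods for multicriteria optimization decrease all objectives at once, without weights fixed in advance. For inequality constrained problems, Fliege and Svaiter [2, Algorithm 2] proposed such a method, modeled on Zoutendijk's P1-method [10]. Its direction comes from a linear program containing the gradients of the objectives and of the $\varepsilon$-active constraints. The tolerance $\varepsilon$ is halved whenever this program promises too little decrease. According to [2, Theorem 3], a bounded sequence of iterates has a stationary accumulation point. An extension to equality constraints can be found in [4].

Rates of convergence are known for unconstrained multicriteria steepest descent [3] and for proximal gradient methods [9]. They are linear under strong convexity. For feasible direction methods with one objective, the closest work is that of Pironneau and Polak [7]; see also [1]. Under convexity assumptions, they showed that Zoutendijk's second procedure is sublinear, that two modified methods are linear, and that the P1-method is linear if the solution is a vertex of the feasible set. We know of no sharp rate for the P1-method away from vertices, and of no rate for its multicriteria version.

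The method of [2] contains an asymmetry. The direction program treats the $\varepsilon$-active constraints exactly like objectives, but the step length rule only asks that they remain satisfied. In this paper, we ask what this asymmetry costs.

For smooth convex problems with a Slater point and a bounded level set, we prove the rate $O(1/k)$ (Theorem 1). For strongly convex objectives and a limit with a unique multiplier, the answer depends on a single inequality. If $(1-\beta)L\le\mu$, convergence is linear (Theorem 2); neither a vertex nor strict complementarity is needed. Otherwise, the rate $1/k$ is attained on a quadratic problem satisfying all the usual regularity conditions (Theorem 3). Thus the customary choice of a small Armijo constant can destroy linear convergence. So can multiplying a constraint function by a positive number, although the feasible set does not change. Theorem 2 also shows that the difficulty disappears if the $\varepsilon$-active constraint functions are not allowed to increase during a step.

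## 2 Notation

The problem is to find a Pareto optimum of $F:\mathbb R^n\to\mathbb R^m$ on
$$G=\{x\in\mathbb R^n\mid g_j(x)\le 0,\ j=1,\dots,\ell\}.$$
Inequalities between vectors are componentwise, $e=(1,\dots,1)^\top$, and $\|\cdot\|$ is the Euclidean norm. The starting point is $x^{(1)}\in G$. We assume throughout:

1. All $F_i$ and $g_j$ are convex and differentiable. The gradients $\nabla F_i$ are $L_F$-Lipschitz and the gradients $\nabla g_j$ are $L$-Lipschitz with respect to $\|\cdot\|$.
2. There is a point $\hat x$ with $g_j(\hat x)<0$ for all $j$.
3. The set $S=\{x\in G\mid F(x)\le F(x^{(1)})\}$ is bounded.

We call $F$ *$\mu$-strongly convex*, where $\mu>0$, if all functions $F_i-\frac\mu2\|\cdot\|^2$ are convex. The third assumption then holds automatically.

As in [9], the optimality gap of $x\in G$ is
$$u(x):=\sup_{y\in G}\ \min_i\,\bigl(F_i(x)-F_i(y)\bigr)\ge0 .$$
It vanishes exactly at the weakly Pareto optimal points. For $x\in S$, it suffices to take the supremum over $y\in S$. Clearly,
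$$F(x')\le F(x)-\delta e\quad\Longrightarrow\quad u(x')\le u(x)-\delta. \tag{1}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and on the run of the algorithm, but not on the iteration counter.

## 3 The search direction

For $x\in G$ and $\varepsilon>0$, let $I_\varepsilon(x):=\{j\mid g_j(x)\ge-\varepsilon\}$. The direction program of [2] is
$$\begin{aligned}\min\quad&\alpha\\ \text{subject to}\quad&\langle\nabla F_i(x),v\rangle\le\alpha,\quad i=1,\dots,m,\\ &\langle\nabla g_j(x),v\rangle\le\alpha,\quad j\in I_\varepsilon(x),\\ &\|v\|_\infty\le1 .\end{aligned}\tag{2}$$
Denote its optimal value by $\alpha(x,\varepsilon)\le0$. By linear programming duality,
$$|\alpha(x,\varepsilon)|=\min_{\lambda,\theta}\ \Bigl\|\sum_i\lambda_i\nabla F_i(x)+\sum_{j\in I_\varepsilon(x)}\theta_j\nabla g_j(x)\Bigr\|_1,\tag{3}$$
where the weights $\lambda_i,\theta_j$ are nonnegative with total sum one. A row of (2) that has positive weight in a solution of (3) holds with equality at every solution of (2). We write $|\lambda|:=\sum_i\lambda_i$.

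**Lemma 1.** *There is an $\eta>0$ with the following property. Let $x\in S$, $\alpha=\alpha(x,\varepsilon)$ and $\varepsilon+|\alpha|\le\eta$. Then every solution of (3) satisfies $|\lambda|\ge c$, and*
$$u(x)\le C(\varepsilon+|\alpha|).$$

*Proof:* Let $D$ be the diameter of $S\cup\{\hat x\}$ in the maximum norm. Convexity, (3), and $g_j(x)\ge-\varepsilon$ for $j\in I_\varepsilon(x)$ give
$$\sum_i\lambda_i\bigl(F_i(x)-F_i(y)\bigr)-\sum_j\theta_jg_j(y)\le\varepsilon+D|\alpha|\qquad\text{for } y\in S\cup\{\hat x\}.$$
Choose $\gamma,B>0$ with $g_j(\hat x)\le-\gamma$ for all $j$ and $F(\hat x)-F\le Be$ on $S$. Taking $y=\hat x$, we get
$$-B|\lambda|+\gamma(1-|\lambda|)\le\varepsilon+D|\alpha|.$$
Hence $|\lambda|\ge\gamma/(2B+2\gamma)$ if $\eta$ is small enough. Taking $y\in S$, we get $|\lambda|\,u(x)\le\varepsilon+D|\alpha|$. □

## 4 The step length

Fix $\beta\in\,]0,1[$ and $\varepsilon_1>0$. In this section, $x\in S$, $0<\varepsilon\le\varepsilon_1$, and $(\alpha,v)$ solves (2) with $\alpha<-\varepsilon$. The conditions imposed on the step length in [2] are
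$$F(x+tv)\le F(x)+\beta t\,JF(x)v\quad\text{and}\quad x+tv\in G.\tag{4}$$
Algorithm 2 of [2] does not say how such a $t$ is to be selected. We use the halving procedure from Section 4 of that paper.

**Rule A.** Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying (4).

We also consider the following variation.

**Rule B.** Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying (4) and
$$g_j(x+tv)\le g_j(x)\quad\text{for all } j\in I_\varepsilon(x).\tag{5}$$

Testing (5) requires no function values beyond those needed for (4). A test of this form is used, for a different set of constraints, in the interior point method of Herskovits [5].

**Lemma 2.** *Under either rule, $t\ge c\varepsilon$ and*
$$F(x+tv)\le F(x)-\beta t|\alpha|e .$$
*In particular, the step decreases $u$ by at least $\beta t|\alpha|\ge c\varepsilon^2$.*

*Proof:* We have $\|v\|^2\le n$. The first condition in (4) therefore holds if $nL_Ft\le2(1-\beta)|\alpha|$, and (5) holds if $nLt\le2|\alpha|$. Let $M$ bound the constraint gradients within distance $\sqrt n$ of $S$. For $j\notin I_\varepsilon(x)$ and $t\le1$, we have $g_j(x+tv)\le-\varepsilon+\sqrt nMt$.

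Since $|\alpha|>\varepsilon$, all conditions hold for $t$ up to a fixed multiple of $\varepsilon$. Halving loses at most a factor of two. The remaining claims follow from (2), (4) and (1). □

The threshold comes from the next observation.

**Lemma 3.** *Let $F$ be $\mu$-strongly convex, $(1-\beta)L\le\mu$, and $\varepsilon+|\alpha|\le\eta$. Then every $t>0$ satisfying (4) also satisfies (5).*

*Proof:* By Lemma 1, some objective has positive weight in (3), so $\langle\nabla F_i(x),v\rangle=\alpha$ for some $i$. Strong convexity and (4) give $t\alpha+\frac\mu2t^2\|v\|^2\le\beta t\alpha$, that is,
$$\tfrac12t\|v\|^2\le(1-\beta)|\alpha|/\mu .$$
For $j\in I_\varepsilon(x)$, it follows that
$$g_j(x+tv)-g_j(x)\le t\alpha+\tfrac L2t^2\|v\|^2\le t|\alpha|\Bigl(\frac{(1-\beta)L}{\mu}-1\Bigr)\le0 .\qquad\square$$

## 5 The complete algorithm

**Algorithm 1** (Fliege and Svaiter [2, Algorithm 2], with the step length specified).

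1. Choose $\beta\in\,]0,1[$, $\varepsilon_1>0$ and $x^{(1)}\in G$. Set $k:=1$.
2. Compute a solution $(\alpha_k,v^{(k)})$ of (2) for $x=x^{(k)}$ and $\varepsilon=\varepsilon_k$.
3. If $\alpha_k\ge-\varepsilon_k$, set $x^{(k+1)}:=x^{(k)}$ and $\varepsilon_{k+1}:=\varepsilon_k/2$.
4. Otherwise, compute $t_k$ by Rule A (or, in the modified method, by Rule B). Set $x^{(k+1)}:=x^{(k)}+t_kv^{(k)}$ and $\varepsilon_{k+1}:=\varepsilon_k$.
5. Increase $k$ and return to Step 2.

An iteration is called *null* if the test in Step 3 succeeds, and *serious* otherwise. A *phase* consists of all iterations with the same tolerance.

**Theorem 1.** *Under either rule,*
$$u(x^{(k)})\le C\varepsilon_k\quad\text{and}\quad\varepsilon_k\le C/k\qquad\text{for all }k.$$
*If $F$ is $\mu$-strongly convex, the iterates converge to a Pareto optimal point $x^*$, and $F(x^*)\le F(x^{(k)})$ for all $k$.*

*Proof:* By Lemma 2 and $u\ge0$, every phase is finite. Consider a phase with small tolerance $\varepsilon$. It starts at a point where a null iteration with tolerance $2\varepsilon$ took place. By Lemma 1 and (1), $u\le C\varepsilon$ throughout the phase. By Lemma 2, the phase has at most $C/\varepsilon$ iterations. Summing this geometric sequence over the phases gives $k\le C/\varepsilon_k$.

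Now let $F$ be $\mu$-strongly convex. If $x,y\in G$ and $F(y)\le F(x)$, then comparison with the midpoint of $x$ and $y$ gives
$$u(x)\ge\tfrac\mu8\|x-y\|^2 .$$
Let $x^*$ be an accumulation point of the iterates. By monotonicity, $F(x^*)\le F(x^{(k)})$. Hence $x^{(k)}\to x^*$, and $u(x^*)=0$ by (1). The displayed inequality with $x=x^*$ shows that $x^*$ is Pareto optimal. □

## 6 Linear convergence

In this section, $F$ is $\mu$-strongly convex and $x^*$ is the limit of the iterates. Let $J:=\{j\mid g_j(x^*)=0\}$. We use a common index $p$ for the objectives and for the constraints in $J$, and write $\varphi_p$ for $F_i-F_i(x^*)$ or $g_j$, respectively. Thus $\varphi_p(x^*)=0$.

A *multiplier* at $x^*$ is a vector $\omega=(\lambda,\theta)\ge0$ with
$$\sum_p\omega_p=1\quad\text{and}\quad\sum_p\omega_p\nabla\varphi_p(x^*)=0 .$$
There is at most one multiplier if the gradients $\nabla\varphi_p(x^*)$ are affinely independent.

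For a multiplier $\omega$, the convex function $\Lambda_\omega:=\sum_p\omega_p\varphi_p$ attains its minimum value $0$ at $x^*$. Evaluating it at $\hat x$ shows that $\lambda\ne0$. By compactness, $|\lambda|\ge c$ for all multipliers. The functions $\Lambda_\omega$ are therefore strongly convex with a common modulus, and
$$c\|x-x^*\|^2\le\Lambda_\omega(x)\le C\|x-x^*\|^2 .\tag{6}$$

For $I\subseteq J$, let $W_I$ be the polytope of multipliers with $\theta_j=0$ for $j\notin I$. We call $I$ *supporting* if $W_I\neq\emptyset$. Put
$$I_k:=I_{\varepsilon_k}(x^{(k)}),\qquad d_k:=\|x^{(k)}-x^*\|.$$
For large $k$, we have $I_k\subseteq J$. There are only finitely many subsets of $J$, so (3) gives a constant $c_0>0$ such that, for large $k$,
$$|\alpha_k|\le Cd_k\ \text{ if $I_k$ is supporting},\qquad|\alpha_k|\ge c_0\ \text{ otherwise}.\tag{7}$$

Theorem 1 and its proof only give $d_k=O(\sqrt{\varepsilon_k})$. At null iterations, more is true. The following lemma is a multicriteria version of Robinson's upper Lipschitz estimate [8]. We use Hoffman's bound [6]: the distance of a point from a fixed nonempty polyhedron is at most a constant times its violation of the defining linear constraints.

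**Lemma 4.** *Under either rule, $d_k\le C\varepsilon_k$ at null iterations.*

*Proof:* It suffices to consider large $k$, and we drop this index. By (7), $I$ is supporting. Let $\omega$ solve (3) and put $r:=\sum_p\omega_p\nabla\varphi_p(x)$. Then $\|r\|\le\varepsilon$, and so
$$\Bigl\|\sum_p\omega_p\nabla\varphi_p(x^*)\Bigr\|\le\varepsilon+Cd .$$
Hoffman's bound gives an $\omega'\in W_I$ with $\|\omega'-\omega\|\le C(\varepsilon+d)$. Since $\langle\nabla\varphi_p(x),x-x^*\rangle=\varphi_p(x)+O(d^2)$, strong convexity yields
$$cd^2\le\langle\nabla\Lambda_{\omega'}(x),x-x^*\rangle\le\varepsilon d+\sum_p(\omega'_p-\omega_p)\varphi_p(x)+C(\varepsilon+d)d^2 .\tag{8}$$

We estimate the terms of the sum. Constraints outside $I$ do not contribute, and $|\varphi_j(x)|\le\varepsilon$ for $j\in I$. For every objective, $\varphi_i(x)\ge0$. If $\omega'_i=0$, the corresponding term is nonpositive. Otherwise, some vertex $\omega''$ of $W_I$ has $\omega''_i>0$, and by (6)
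$$\omega''_i\varphi_i(x)\le\Lambda_{\omega''}(x)-\sum_{j\in I}\omega''_j\varphi_j(x)\le Cd^2+\varepsilon .$$
Only finitely many vertices can occur, so $\varphi_i(x)\le C(\varepsilon+d^2)$.

Inequality (8) now becomes
$$cd^2\le\varepsilon d+C(\varepsilon+d)(\varepsilon+d^2).$$
Since $\varepsilon$ and $d$ tend to zero, the term $C(\varepsilon+d)d^2$ can be absorbed on the left. We obtain $d^2\le C(\varepsilon d+\varepsilon^2)$, which proves the claim. □

**Theorem 2.** *Let $F$ be $\mu$-strongly convex. Suppose that Rule A is used and $(1-\beta)L\le\mu$, or that Rule B is used. Suppose further that the multiplier at $x^*$ is unique, or that $m=1$ and all $g_j$ are affine. Then the phases have bounded length, and there is a $\rho\in\,]0,1[$ with*
$$\|x^{(k)}-x^*\|+u(x^{(k)})\le C\rho^k\quad\text{for all }k .$$

*Proof:* The function $\Lambda:=\Lambda_\omega/|\lambda|$ does not depend on the multiplier $\omega$. This is trivial in the first case. In the second case,
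$$\Lambda(x)=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle .$$

Consider a phase with small tolerance $\varepsilon$. At its start, $u\le C\varepsilon$ by Theorem 1, and $\Lambda\le C\varepsilon^2$ by Lemma 4 and (6). We distinguish two kinds of serious iterations.

*First case: $I_k$ is not supporting.* By (7) and Lemma 2, $u$ decreases by at least $\beta c_0t_k\ge c\varepsilon$. Hence the phase contains at most $C$ such iterations, and each has $t_k\le C\varepsilon$. By (6), each satisfies
$$\Lambda(x^{(k+1)})\le C\bigl(\Lambda(x^{(k)})+\varepsilon^2\bigr).\tag{9}$$

*Second case: $I_k$ is supporting.* Then (5) holds. Under Rule B, this is true by definition. Under Rule A, it follows from Lemma 3, because $\varepsilon_k+|\alpha_k|\le\varepsilon_k+Cd_k\le\eta$ for large $k$. Represent $\Lambda$ by a multiplier in $W_{I_k}$. By (5) and Lemma 2,
$$\Lambda(x^{(k+1)})\le\Lambda(x^{(k)})-\beta t_k|\alpha_k|\le\Lambda(x^{(k)})-c\varepsilon^2 .\tag{10}$$

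Since (9) is used a bounded number of times, $\Lambda\le C\varepsilon^2$ throughout the phase. The total increase of $\Lambda$ during the phase is therefore at most $C\varepsilon^2$. By (10) and $\Lambda\ge0$, the number of iterations of the second kind is bounded as well.

Thus all phases have at most $N$ iterations for some $N$, and $\varepsilon_k\le C2^{-k/N}$. Finally, $d_k\le C\varepsilon_k$ by (6), and $u(x^{(k)})\le C\varepsilon_k$ by Theorem 1. □

*Remark 1.* For affine constraints, $L=0$, so every $\beta$ is admissible. In particular, the P1-method with Rule A converges linearly for one strongly convex objective under linear constraints with a Slater point, however degenerate the solution may be.

## 7 Sublinear convergence

If $(1-\beta)L>\mu$, the Armijo test can accept a step that jumps across the minimizer of the Lagrangian and lands equally far on the other side. The objective still decreases, because the step uses up slack in a curved constraint. This slack has order $\varepsilon$, and each jump uses an amount of order $\varepsilon^2$. In the example below, a second constraint restores the slack at each new scale, so the oscillation returns indefinitely.

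**Theorem 3.** *Let $m\ge1$, $\beta\in\,]0,1[$, and $\varepsilon_1,\mu,L>0$ with $(1-\beta)L>\mu$. There is a problem in $\mathbb R^{m+2}$ with $m$ quadratic objectives with Hessian $\mu\,\mathrm{Id}$, one convex quadratic constraint with $L$-Lipschitz gradient, and one linear constraint, together with a nonempty open set $U$ of strictly feasible points, such that the following holds. For almost every $x^{(1)}\in U$, Algorithm 1 with Rule A has these properties.*

1. *In every serious iteration, the solution of (2) is unique.*
2. *Both constraints are active at the limit $x^*$, with linearly independent gradients. The multiplier is unique and all its components are positive.*
3. *For all $k$,*
$$c/k\le u(x^{(k)})\le C/k\quad\text{and}\quad c/k\le\|x^{(k)}-x^*\|\le C/k .$$

We first treat the case $m=1$.

### 7.1 The problem

Put $\tau:=2(1-\beta)/\mu$, so that $\tau L>2$. Choose $H\le L$ with $2<\tau H<3$, and note that $H>\mu$. Put $q:=\beta/10$ and choose $P\ge1$ so large that
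$$h_0:=\frac{\mu+PH}{1+P+q}\quad\text{satisfies}\quad\tau h_0>2 .$$
Then $h_0<H$. Choose $\delta\in\,]0,\frac14[$ with $(1-\delta)\tau h_0>2$, and put $K:=5/h_0$. Finally, choose an integer $\nu$ such that
$$\kappa:=\tfrac34\varepsilon_12^{-\nu}\le\min\{1,\ 3\delta/(4K)\}.$$

For $x=(y,z,w)\in\mathbb R^3$, define
$$f(x):=Py+q\kappa z+\tfrac\mu2\|x\|^2,\qquad g_1(x):=\tfrac H2w^2-y,\qquad g_2(x):=-\kappa z .$$
With the slacks $s_j:=-g_j$, we have
$$f=Ps_1+qs_2+\tfrac{PH}2w^2+\tfrac\mu2\|x\|^2 .\tag{11}$$
The solution is $x^*=0$, we have $u=f$ on $G$, and the unique multiplier is proportional to $(1,P,q)$.

We only use starting points whose coordinate $w$ is not a dyadic rational. Every step below changes $w$ by plus or minus a power of two, so $w$ never vanishes.

### 7.2 Two types of iterations

Put
$$a:=P+\mu y,\qquad b:=q+\mu z/\kappa,\qquad h:=\frac{\mu+aH}{1+a+b}.$$
We work in a neighborhood of $0$ so small that $a,b>0$, that $\frac45h_0\le h<H$, and that the vectors displayed below satisfy $\|v\|_\infty\le1$. Apart from the bound on $v$, the possible rows of (2) are
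$$av_y+\kappa bv_z+\mu wv_w\le\alpha,\qquad-v_y+Hwv_w\le\alpha,\qquad-\kappa v_z\le\alpha .$$

*Type I: $I_\varepsilon(x)=\{1,2\}$.* Adding the rows with weights $1,a,b$ gives $\alpha\ge hwv_w\ge-h|w|$. Equality forces all rows to be tight. The unique solution is
$$\alpha=-h|w|,\qquad v=\bigl((h-H)|w|,\ h|w|/\kappa,\ -\operatorname{sign}w\bigr).$$

*Type II: $I_\varepsilon(x)=\{1\}$.* Adding the first two rows with weights $1,a$ gives, in the same way, the unique solution
$$\alpha=-\frac{\kappa b+(\mu+aH)|w|}{1+a},\qquad v=\bigl(|\alpha|-H|w|,\ -1,\ -\operatorname{sign}w\bigr).$$
Here $|\alpha|\to\alpha_0:=q\kappa/(1+P)<1$ as $x\to0$.

In both types, the first two rows are tight. The Armijo inequality is therefore equivalent to
$$t\le\tau|\alpha|/\|v\|^2,\tag{12}$$
and the slacks after a step are
$$s_1+t|\alpha|-\tfrac H2t^2\qquad\text{and}\qquad\begin{cases}s_2+t|\alpha|&\text{(Type I)},\\ s_2-\kappa t&\text{(Type II)}.\end{cases}\tag{13}$$

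**Lemma 5.** *Suppose that consecutive iterations of Type I, serious or null, lead from $x'$ to $x''$. Then $s_2''\ge s_2'$,*
$$Ps_1''+\beta(s_2''-s_2')\le Ps_1'+C\|x'\|^2,\tag{14}$$
*and $|w''|\le2|w'|$.*

*Proof:* A serious iteration raises $s_2$ by $t|\alpha|$ and lowers $f$ by at least $\beta t|\alpha|$. Hence $f(x'')\le f(x')-\beta(s_2''-s_2')$. Together with (11), this gives (14).

Let $R$ be the power of two with $\frac32|w'|\le R<3|w'|$. We show that the inequality $|w|\le\frac23R$ is preserved. By (12), $t\le\tau h|w|<3|w|\le2R$, and so $t\le R$. The new absolute value of $w$ is
$$\bigl||w|-t\bigr|\le\max\{|w|,\tfrac23t\}\le\tfrac23R .$$
Since $\frac23R<2|w'|$, the claim follows. □

### 7.3 One cycle

Call an iterate *ready with tolerance $\varepsilon$* if the current tolerance is $\varepsilon$ and
$$\varepsilon<s_2\le2\varepsilon,\qquad s_1\le\varepsilon^{3/2},\qquad|w|\le K\varepsilon .$$
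In the next lemma and its proof, all constants depend only on the data of Section 7.1.

**Lemma 6.** *Let $\varepsilon$ be sufficiently small. From a ready iterate with tolerance $\varepsilon$, the algorithm proceeds to a ready iterate with tolerance $\varepsilon'\in[c\varepsilon,\varepsilon/2]$, and it takes at least $c/\varepsilon$ iterations to do so. All these iterations are of Type I or II, and $\|x\|\le C\varepsilon$ throughout.*

*Proof:* Denote by $\bar w$ the initial value of $w$. There are three stages.

*First stage: slack is created.* The first iteration is of Type II. It is serious, because $|\alpha|=\alpha_0+o(1)$. Let $T$ be the largest power of two with $\kappa T\le s_2$. Larger trial steps are infeasible. Since $T=O(\varepsilon)$, (12) and (13) show that $T$ is accepted.

By the choice of $\kappa$, the number $\kappa T$ equals $\frac34\varepsilon$ or $\frac32\varepsilon$. In particular,
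$$|\bar w|\le K\varepsilon\le\tfrac43K\kappa T\le\delta T .\tag{15}$$
After the step, we have
$$s_2\le\tfrac34\varepsilon,\qquad s_1=\alpha_0T+o(\varepsilon)\le2q\varepsilon/P,\qquad|w|=T-|\bar w| .$$
Apply Lemma 5 from this point. As long as iterations of Type I follow, it gives
$$s_1\le2q\varepsilon/P+O(\varepsilon^2)<\varepsilon,\qquad s_2\le\tfrac34\varepsilon+\tfrac15\varepsilon+O(\varepsilon^2)<\varepsilon,\qquad|w|\le2T .\tag{16}$$
Hence $\|x\|=O(\varepsilon)$. By induction, the iterations are of Type I at least until the tolerance changes.

*Second stage: oscillation.* Suppose that $|w|=T\pm|\bar w|$. By (15),
$$|\alpha|=h|w|\ge\tfrac35h_0T>\tfrac15\delta h_0T\ge\varepsilon,$$
so the iteration is serious. We have $h=h_0+O(\varepsilon)$ and $\|v\|^2=1+O(\varepsilon^2)$. Moreover, $(1-\delta)\tau h_0>2$ and $(1+\delta)\tau h_0<4$. The right-hand side of (12) thus lies strictly between $2T$ and $4T$, and the largest trial step passing the Armijo test is $2T$.

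By (13), this step is feasible whenever $s_1\ge2HT^2$, and it lowers $s_1$ by at most $2HT^2$. It replaces $|w|=T\pm|\bar w|$ by $T\mp|\bar w|$, so the argument repeats. The step $2T$ is therefore taken at least
$$\frac{\alpha_0T+o(\varepsilon)}{2HT^2}-1\ge\frac c\varepsilon$$
times. Each time, $s_2$ grows by at least $2T\varepsilon$. Consequently $s_2\ge c\varepsilon$ after these steps. Also, by (16), the repetition cannot go on forever.

When the step $2T$ first becomes infeasible, we have $s_1<2HT^2$. The step $T$ is then accepted, because $h|w|>2T/\tau>HT/2$. After it,
$$|w|=|\bar w|,\qquad s_1=O(\varepsilon^2),\qquad s_2\ge c\varepsilon .$$

*Third stage: the tolerance is reduced.* Follow the iterations from here as long as they are of Type I. By Lemma 5, $s_1$ remains $O(\varepsilon^2)$ and $s_2$ remains at least $c\varepsilon$. A Type I iteration requires a tolerance of at least $s_2$, so every tolerance reached is at least $c\varepsilon/2$. For small $\varepsilon$, the first constraint therefore stays in the index set.

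Since the tolerances tend to zero, the stage ends at an iterate where $s_2$ exceeds the current tolerance $\varepsilon'$. We have $\varepsilon'\ge c\varepsilon/2$, and $\varepsilon'\le\varepsilon/2$ by (16). In particular, $s_1\le(\varepsilon')^{3/2}$ for small $\varepsilon$.

If the last iteration was null, then $s_2\le2\varepsilon'$. If it was serious, it raised $s_2$ from at most $\varepsilon'$ by $t|\alpha|=O(\varepsilon^2)$, and again $s_2\le2\varepsilon'$. Finally, $h|w|\le2\varepsilon'$ held at the most recent null iteration. By Lemma 5 and $h\ge\frac45h_0$, we now have $|w|\le5\varepsilon'/h_0=K\varepsilon'$. The iterate is ready. □

### 7.4 Proof of Theorem 3

Let $m=1$. Take $\bar\varepsilon_0=\varepsilon_12^{-r}$ with $r$ large, and put
$$U:=\{x\mid0<s_1<\bar\varepsilon_0^{\,3/2},\ \ \bar\varepsilon_0<s_2<2\bar\varepsilon_0,\ \ |w|<\bar\varepsilon_0/H\}.$$
Start at a point of $U$ whose coordinate $w$ is not a dyadic rational. The first $r$ iterations are of Type I and null. After them, the iterate is ready with tolerance $\bar\varepsilon_0$.

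Lemma 6 now produces an infinite sequence of cycles. Cycle $i$ starts with a tolerance $\bar\varepsilon_i$, lasts at least $c/\bar\varepsilon_i$ iterations, and $c\bar\varepsilon_i\le\bar\varepsilon_{i+1}\le\bar\varepsilon_i/2$. If iteration $k$ belongs to cycle $i\ge1$, then
$$k\ge c/\bar\varepsilon_{i-1}\ge c/\bar\varepsilon_i .$$
Compare $x^{(k)}$ with the next ready iterate. Monotonicity and (11) give
$$f(x^{(k)})\ge q\bar\varepsilon_{i+1}\ge c\bar\varepsilon_i\ge c/k .$$
On the other hand, Lemma 6 and Theorem 1 give
$$f(x^{(k)})\le C\|x^{(k)}\|\le C\bar\varepsilon_i\le C\varepsilon_k\le C/k .$$
Adjusting the constants covers the finitely many earlier iterations. This proves the third claim. The first two were verified in Sections 7.1 and 7.2.

For $m\ge2$, let $p_1,\dots,p_m$ be the vertices of a full-dimensional simplex in $\mathbb R^{m-1}$. Keep the constraints and put
$$F_i(x,\xi):=f(x)+\tfrac\mu2\|\xi-p_i\|^2 .$$
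Start with $x\in U$ as above and with $\xi$ in the interior of the simplex. Then $\max_i\langle\xi-p_i,v_\xi\rangle>0$ unless $v_\xi=0$. Hence (2) has the same optimal value as before, and the $x$-part of any solution solves the previous program. The row of $f$ is tight in that program, which forces $v_\xi=0$.

All $m$ Armijo tests thus coincide with the test for $f$. The coordinate $\xi$ stays fixed and $x$ moves as before. We have $u(x,\xi)\ge f(x)$, by comparison with $(0,\xi)$, and the upper bound on $u$ follows from Theorem 1. At the limit $(0,\xi)$, any multiplier has $\lambda$ proportional to the barycentric coordinates of $\xi$, and $\theta=|\lambda|(P,q)$. It is therefore unique and positive. □

Theorems 2 and 3 together give the following criterion.

**Corollary 1.** *Fix $m$, $\beta$, $\varepsilon_1$, $\mu$ and $L$. Consider all problems, in any dimension, that satisfy the assumptions of Section 2 and have $\mu$-strongly convex $F$. Algorithm 1 with Rule A converges linearly on every run whose limit has a unique multiplier if and only if*
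$$(1-\beta)L\le\mu .$$

## 8 Final remarks

### 8.1 Variations of the basic algorithm

In the example of Section 7, linear convergence can be restored in three ways. One can choose $\beta\ge1-\mu/L$. One can multiply the constraint functions by a positive factor not exceeding $\mu/((1-\beta)L)$, which changes neither $G$ nor the Pareto optimal points. Or one can use Rule B. Only the last remedy requires no knowledge of $\mu$ and $L$.

It is suggested in [2] to stop solving (2) as soon as a feasible pair with $\alpha<-\varepsilon_k$ has been found. Theorem 1 remains valid for this variation, since Lemma 2 does not use optimality. The proof of Theorem 2 does use it.

### 8.2 Extensions

We do not know whether uniqueness of the multiplier can be dropped from Theorem 2 in general. Without it, Lemma 4 still holds, but different supporting sets may decrease different Lagrangians.

The proof of Theorem 3 relies on the step lengths being powers of two. We have not determined the corresponding rates for exact line search.
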